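# Tight statistical dimension bounds for sparse matrix factorization with overlapping factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,q)$-trace norm of Richard, Obozinski and Vert (2014) is a convex penalty for $m_1\times m_2$ matrices that are sums of a few rank-one atoms with sparse factors. Its statistical dimension was bounded from above at a single atom, and conjectured to grow linearly with the number $r$ of atoms. We first determine it at every atom, up to universal constants. We then prove the conjecture for constant-amplitude blocks with compatible signs. If each block shares at most a fraction $\omega<1$ of its rows and of its columns, the statistical dimension is $O((1-\omega)^{-4}rL)$, where $L=k\log(em_1/k)+q\log(em_2/q)$. The exponent 4 is optimal, and the conjecture fails at $\omega=1$. Linear growth also holds for general signs and amplitudes when the overlap is small. For a fixed number of constant-amplitude blocks without overlap, we obtain the asymptotic value $(2+o(1))rL$.

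## 1 Introduction

Biclustering, bilinear regression and the analysis of networks with overlapping communities all require estimating a matrix made of a few small rank-one blocks. A block with $k$ rows and $q$ columns has about $k+q$ parameters, so one would like to recover $r$ blocks from about $r(k+q)$ measurements, up to logarithms. For a convex penalty and Gaussian measurements, the number actually needed is governed by the statistical dimension (Chandrasekaran et al., 2012; Amelunxen et al., 2014).

Combinations of the $\ell_1$ and trace norms miss this target (Oymak et al., 2012; Kliesch et al., 2019). Richard et al. (2014) introduced the $(k,q)$-trace norm to reach it, at the cost of an NP-hard optimization problem. Their main result (Section 4.2.3) concerns one atom $A=ab^\top$ whose unit factors have $k$ and $q$ nonzero entries, of squared size at least $\gamma/k$ and $\gamma/q$. It bounds the statistical dimension by

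$$\mathfrak S(A)\le \frac{322}{\gamma^2}(k+q+1)+\frac{160}{\gamma}(k\vee q)\log(m_1\vee m_2).\tag{1}$$

They suggested that the factor $\gamma^{-2}$ might be unnecessary. From simulations with constant-amplitude blocks (Section 6.1), they also conjectured a rate $Cr(k\log m_1+q\log m_2)$ for $r$ atoms, where $C$ increases with the overlap.

Related work addresses neighboring questions. Chatterjee et al. (2014) bound Gaussian widths for the $k$-support norm, which is the vector case. Vinyes and Obozinski (2018) prove identifiability of several factors with disjoint supports, for a positive semidefinite variant of the norm and a fully observed matrix. McRae et al. (2021) obtain the rate $k\log(em/k)$ for one symmetric factor in dimension $m$, with no condition on its entries. They use a different norm, whose tangent cones differ from those studied here. To our knowledge, (1) has remained the best general bound for the $(k,q)$-trace norm, and the conjecture has remained open.

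### 1.1 Contributions and organization of the paper

- **A deterministic criterion (Section 2).** We reduce the estimation of the statistical dimension at a sum of atoms to the construction of one dual certificate with a margin.
- **The exact order at every atom (Section 3.1).** We give matching upper and lower bounds. The upper bound is smaller than (1) for all values of the parameters.
- **Linear growth in the number of atoms (Section 3.2).** We prove the conjectured rate, with a lower bound of the same order, for compatible constant-amplitude atoms with any overlap $\omega<1$. We also prove it for general atoms with small overlap.
- **The price of overlap (Section 3.3).** The best coefficient in the conjecture is of order $(1-\omega)^{-4}$. At $\omega=1$, four atoms can already have statistical dimension at least $4kq-1$.
- **The leading constant (Section 3.4).** Without overlap, we locate the recovery threshold up to a factor $1+o(1)$.

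The proofs are collected in the appendices.

### 1.2 Notations

Throughout, $1\le k\le m_1$, $1\le q\le m_2$ and $m_1m_2\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The vector $x_I$ and the matrix $X_{I,J}$ are obtained by setting to zero the entries outside $I$ and $I\times J$. The matrix $G\in\mathbb R^{m_1\times m_2}$ has independent standard normal entries. The letters $c,C$ denote positive universal constants, and

$$L=k\log\frac{em_1}{k}+q\log\frac{em_2}{q}.$$

## 2 Certificates for the $(k,q)$-trace norm

### 2.1 The norm and its statistical dimension

An *atom* is a matrix $ab^\top$, where $a\in\mathbb R^{m_1}$ and $b\in\mathbb R^{m_2}$ are unit vectors with at most $k$ and $q$ nonzero entries. It is *flat* if these entries have modulus $k^{-1/2}$ and $q^{-1/2}$. The $(k,q)$-trace norm $\Omega$ has the convex hull of the atoms as its unit ball. Its dual is

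$$\Omega^*(Y)=\max_{B\text{ atom}}\langle Y,B\rangle=\max_{|I|=k,\,|J|=q}\|Y_{I,J}\|_{\rm op}.$$

The normal cone and the statistical dimension of $\Omega$ at $Z\neq0$ are

$$N=\{Y:\langle Y,Z\rangle=\Omega^*(Y)\,\Omega(Z)\},\qquad \mathfrak S(Z)=\mathbb E\,\mathrm{dist}(G,N)^2 .$$

Minimizing $\Omega$ subject to $n$ Gaussian measurements of $Z$ recovers $Z$ when $n\ge\mathfrak S(Z)+\lambda$, and fails when $n\le \mathfrak S(Z)-\lambda$. Each statement holds except with probability $4\exp\big(-\lambda^2/(8\mathfrak S(Z)+8\lambda)\big)$ (Amelunxen et al., 2014, Theorem 7.1).

### 2.2 Complexity and overlap of atoms

**Definition 1 (Atom complexity).** For an atom $A=ab^\top$, let $\alpha$ be the $k$th largest of the $|a_i|$ and $\beta$ the $q$th largest of the $|b_j|$. The *strength* of $A$ is $\gamma=k\alpha^2\wedge q\beta^2$. Its *complexity* is

$$D(A)=k+q+\varphi(\alpha,m_1-k)+\varphi(\beta,m_2-q),\qquad \varphi(\alpha,n)=\frac{\log(1+n\alpha^2)}{\alpha^2},$$

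with $\varphi(0,n)=n$.

The strength is that of Richard et al., extended by zero to atoms with smaller supports. The function $\varphi$ is nonincreasing in $\alpha$, and $\alpha^2\le 1/k$, $\beta^2\le1/q$. Hence

$$L\le D(A)\le (L/\gamma)\wedge(m_1+m_2),\tag{2}$$

and $D(A)=L$ for flat atoms.

From now on we consider

$$Z=\sum_{l=1}^r c_lA_l,\qquad c_l>0,\qquad A_l=a_lb_l^\top .$$

The atom $A_l$ has parameters $\alpha_l,\beta_l$. We fix sets $I_l$ and $J_l$, of sizes $k$ and $q$, containing the supports of $a_l$ and $b_l$.

**Definition 2 (Overlap).** The *private* rows and columns of $A_l$ are

$$P_l=I_l\setminus\bigcup_{l'\ne l}I_{l'},\qquad Q_l=J_l\setminus\bigcup_{l'\ne l}J_{l'}.$$

The *overlap* of the family is

$$\omega=\max_l\ \|(a_l)_{I_l\setminus P_l}\|^2\vee\|(b_l)_{J_l\setminus Q_l}\|^2 .$$

For flat atoms, $\omega$ is the largest fraction of its rows or columns that an atom shares. A shared row may belong to any number of atoms. When $\omega<1$, the matrix $Z$ has rank $r$, so it is not a combination of fewer atoms. The existence of private rows is analogous to separability in nonnegative matrix factorization (Donoho and Stodden, 2003).

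### 2.3 Certificates with a margin

The next definition adapts the certificates with quadratic decay used in super-resolution (Candès and Fernandez-Granda, 2013).

**Definition 3 (Certificate).** Let $d(B)=1-\max_l|\langle A_l,B\rangle|$. A matrix $W$ is a *certificate with margin* $\delta>0$ if $\langle W,A_l\rangle=1$ for all $l$, and $\langle W,B\rangle\le1-\delta\, d(B)$ for every atom $B$.

**Proposition 4.** *If $W$ is a certificate with margin $\delta$, then*

$$\mathfrak S(Z)\le\Big(\frac{50\|W\|_F^2}{\delta^2}+5r\Big)\max_l D(A_l).$$

*If in addition $\omega<1$, then*

$$\mathfrak S(Z)\ge\frac{(1-\omega)^2}{80}\,rD_-,$$

*where $D_-=k+q+\varphi(\max_l\alpha_l,m_1-k)+\varphi(\max_l\beta_l,m_2-q)\ge L$.*

## 3 Bounds on the statistical dimension

### 3.1 A single atom

An atom is its own certificate, with margin 1 and overlap 0. Proposition 4 therefore gives the following.

**Theorem 5.** *For every atom $A$,*

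$$\tfrac1{80}\,D(A)\le\mathfrak S(A)\le55\,D(A).$$

By (2),

$$\mathfrak S(A)\le\frac{55}{\gamma}\Big(k\log\frac{em_1}k+q\log\frac{em_2}q\Big).$$

This removes the factor $\gamma^{-2}$ from (1), separates the two dimensions, and reduces both the logarithms and the constants. The lower bound shows that small entries do make recovery harder. As $\alpha$ and $\beta$ decrease to zero, $\mathfrak S(A)$ moves from order $L$ to order $m_1+m_2$, the rate of the trace norm.

### 3.2 Sums of overlapping atoms

We call flat atoms *compatible* if any two of them agree at every entry where both are nonzero. Nonnegative flat atoms, which model overlapping communities, are always compatible.

**Theorem 6.** *Let $A_1,\dots,A_r$ be compatible flat atoms with overlap $\omega<1$. Then, for all positive coefficients $c_l$,*

$$\frac{(1-\omega)^2}{80}\,rL\le\mathfrak S(Z)\le\frac{C}{(1-\omega)^4}\,rL.$$

When the overlap is small, neither flatness nor compatibility is needed.

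**Theorem 7.** *Let $A_1,\dots,A_r$ be atoms of strength at least $\gamma>0$, and let $\mu=\max_l\,(k\|a_l\|_\infty^2\vee q\|b_l\|_\infty^2)$. If $\omega\le\gamma^2/(600\mu)$, then*

$$\frac{rL}{81}\le\mathfrak S(Z)\le\frac{C}{\gamma^2}\,r\max_lD(A_l)\le\frac{C}{\gamma^3}\,rL.$$

### 3.3 The price of overlap

The upper bound of Theorem 6 is optimal up to the value of $C$.

**Theorem 8.** *Let $n\ge4$ be an integer, let $k=q\ge n^5$ be a multiple of $n$, and let $m_1=m_2=2nk$. There are $r=n^2$ nonnegative flat atoms with overlap $\omega=1-1/n$ such that*

$$\mathfrak S(Z)\ge\frac{c}{(1-\omega)^4}\,rL.$$

Thus the supremum of $\mathfrak S(Z)/(rL)$, over all dimensions and all compatible flat families of overlap at most $\omega$, is $\Theta((1-\omega)^{-4})$. For $k=n^5$, the quantities $L$ and $k\log m_1+q\log m_2$ have the same order. The exponent is therefore also optimal in the normalization of the original conjecture.

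Without private rows and columns, the conjecture is false.

**Proposition 9.** *Let $m_1\ge2k$ and $m_2\ge 2q$, and let $Z$ be the indicator matrix of a $2k\times2q$ block. Then $Z$ is a positive combination of four nonnegative flat atoms with overlap 1, and $\mathfrak S(Z)\ge4kq-1$.*

For $m_1=m_2=m$ and $k=q=\sqrt m$, this lower bound has order $m$, whereas the conjectured rate is $\sqrt m\log m$.

### 3.4 The leading constant

**Theorem 10.** *Fix $r\ge1$, and let $A_1,\dots,A_r$ be flat atoms with overlap 0. As $m_1/k\to\infty$ and $m_2/q\to\infty$, with no other restriction on $k$ and $q$,*

$$\mathfrak S(Z)=(2+o(1))\,r\Big(k\log\frac{m_1}k+q\log\frac{m_2}q\Big).$$

By Section 2.1, this is the threshold for exact recovery from Gaussian measurements. Table 1 summarizes the results.

| Matrix | Richard et al. (2014) | This paper |
|---|---|---|
| One atom | upper bound (1) | $\Theta(D(A))$ |
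| $r$ flat atoms, $\omega=0$, $r$ fixed | (1) for $r=1$, simulations for $r>1$ | $(2+o(1))rL$ |
| $r$ compatible flat atoms, $\omega<1$ | conjecture | $\Theta((1-\omega)^{-4}rL)$ in the worst case |
| $r$ general atoms, small $\omega$, $\gamma$ fixed | conjecture | $\Theta(rL)$ |
| Four flat atoms, $\omega=1$ | conjecture | at least $4kq-1$ in the worst case |

*Table 1: Statistical dimension of the $(k,q)$-trace norm.*

## 4 Conclusion

The statistical advantage of the $(k,q)$-trace norm extends from one block to many overlapping blocks, provided each keeps a fixed proportion of private rows and columns. We have not determined whether compatibility can be dropped from Theorem 6, nor the best dependence on $\gamma$ in Theorem 7. The upper bound in Proposition 4 does not require private rows, so it could also be applied to denser families once certificates are found for them.

## Appendix A. Preliminaries and notations

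We use five published facts.

**(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u\ge0$ with probability at most $e^{-u^2/2}$. An $n_1\times n_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{n_1}+\sqrt{n_2}$ (Davidson and Szarek, 2001).

**(F2)** Let $g$ be a centered Gaussian vector, and let $K,K'$ be closed symmetric convex sets. Then $\mathbb P(g+z\in K)\le\mathbb P(g\in K)$ for all $z$ (Anderson, 1955). Moreover, $\mathbb P(g\in K\cap K')\ge\mathbb P(g\in K)\,\mathbb P(g\in K')$ (Royen, 2014).

**(F3)** For a standard Gaussian vector $g$ and a closed set $K$,

$$\mathbb E\,\mathrm{dist}(g,K)^2\le-2\log\mathbb P(g\in K).$$

This is the inequality of Talagrand (1996), applied to the Gaussian measure conditioned on $K$.

**(F4)** If two finite centered Gaussian processes have the same variances, the one with entrywise smaller covariances has the larger expected maximum (Slepian, 1962).

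**(F5)** Let $f$ be a vector-valued function of a standard Gaussian vector, centered and square integrable. There are $w_j\ge0$ with $\sum_{j\ge1}w_j=\mathbb E\|f(g)\|^2$ such that

$$\mathbb E\langle f(g),f(g')\rangle=\sum_{j\ge1}w_j\rho^j$$

whenever $g,g'$ are standard and jointly Gaussian with cross-covariance $\rho\,\mathrm{Id}$. This is the Hermite expansion (Janson, 1997).

When $\omega<1$, we split the factors into private and shared parts:

$$p_l=(a_l)_{P_l},\quad s_l=a_l-p_l,\quad \hat a_l=\frac{p_l}{\|p_l\|^2};\qquad p'_l=(b_l)_{Q_l},\quad s'_l=b_l-p'_l,\quad \hat b_l=\frac{p'_l}{\|p'_l\|^2}.$$

Thus $\langle\hat a_l,a_l\rangle=\langle\hat b_l,b_l\rangle=1$.

A generic atom is denoted $B=xy^\top$. Its support lies in $I\times J$, where $|I|=k$ and $|J|=q$, and we set

$$u_l=|I\setminus I_l|/k,\qquad v_l=|J\setminus J_l|/q.$$

Suppose that $\Omega^*(W)\le1$ and $\langle W,A_l\rangle=1$ for all $l$, as is the case for a certificate. Then $\sum_lc_l=\langle W,Z\rangle\le\Omega(Z)\le\sum_lc_l$, and so

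$$N=\{Y:\ \langle Y,A_l\rangle=\Omega^*(Y)\text{ for all }l\}.\tag{3}$$

Let $Y\in N$ and $t=\Omega^*(Y)$. Any $k$ coordinates of $Yb_l$ have Euclidean norm at most $t$, and $\langle a_l,Yb_l\rangle=t$. It follows that

$$(Yb_l)_{I_l}=ta_l,\qquad |(Yb_l)_i|\le t\alpha_l\quad(i\notin I_l).\tag{4}$$

The first identity is the equality case of the Cauchy–Schwarz inequality. The second statement follows by exchanging the smallest coordinate in $I_l$ for coordinate $i$.

Finally, let $H=H(G)$ satisfy $\langle Y,H\rangle\le0$ for all $Y\in N$. If $Y$ is the projection of $G$ on $N$, then $\langle G,H\rangle\le\langle G-Y,H\rangle$. Therefore

$$\mathbb E\langle G,H\rangle\le\sqrt{\mathfrak S(Z)}\,\big(\mathbb E\|H\|_F^2\big)^{1/2}.\tag{5}$$

## Appendix B. From certificates to the statistical dimension (proof of Proposition 4)

### B.1 Two lemmas

Like Richard et al., we build elements of the normal cone by adding a perturbation to a multiple of a subgradient, and we use the loss incurred when a row of the support is exchanged. Here the perturbation is the projection of $G$ on a convex set. We estimate the measure of that set by a product over slabs, as is done in discrepancy theory (Giannopoulos, 1997).

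Call $X$ *$\tau$-admissible at $A_l$* if

$$(Xb_l)_{I_l}=0,\quad (X^\top a_l)_{J_l}=0,\quad\|Xb_l\|_\infty\le\tau\alpha_l,\quad\|X^\top a_l\|_\infty\le\tau\beta_l .$$

This implies $\langle X,A_l\rangle=0$.

**Lemma 11.** *If $X$ is $\tau$-admissible at $A_l$, then for every atom $B$,*

$$|\langle X,B\rangle|\le\big(\tau+\|X_{I\cup I_l,J\cup J_l}\|_{\rm op}\big)\big(1-|\langle A_l,B\rangle|\big).$$

**Proof.** Changing the signs of $x$ and $y$ affects neither side. We may thus assume that $\rho=\langle x,a_l\rangle$ and $\rho'=\langle y,b_l\rangle$ are nonnegative. Put $x_\perp=x-\rho a_l$ and $y_\perp=y-\rho'b_l$. Since $a_l^\top Xb_l=0$,

$$x^\top Xy=\rho'\,x^\top Xb_l+\rho\,a_l^\top Xy+x_\perp^\top Xy_\perp .$$

The sets $I\setminus I_l$ and $I_l\setminus I$ have the same size, so

$$\alpha_l\sum_{i\in I\setminus I_l}|x_i|\le\tfrac12\|x_{I\setminus I_l}\|^2+\tfrac12\|(a_l)_{I_l\setminus I}\|^2\le\tfrac12\|x-a_l\|^2=1-\rho .$$

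Hence $|x^\top Xb_l|\le\tau(1-\rho)$, and likewise $|a_l^\top Xy|\le\tau(1-\rho')$. The vectors $x_\perp$ and $y_\perp$ are supported in $I\cup I_l$ and $J\cup J_l$. The lemma now follows from

$$\rho'(1-\rho)+\rho(1-\rho')\le1-\rho\rho',\qquad\|x_\perp\|\|y_\perp\|=\sqrt{(1-\rho^2)(1-\rho'^2)}\le1-\rho\rho'.\qquad\blacksquare$$

**Lemma 12.** *Let $K_0$ be a closed symmetric convex set with $\mathbb P(G\in K_0)\ge1/2$. Let $K$ be the set of $X\in K_0$ that are $\tau$-admissible at every $A_l$. If $Y+K\subset N$ for a fixed matrix $Y$, then*

$$\mathfrak S(Z)\le\|Y\|_F^2+2+4\sum_{l=1}^r\Big[k+q+(m_1-k)e^{-\tau^2\alpha_l^2/2}+(m_2-q)e^{-\tau^2\beta_l^2/2}\Big].$$

**Proof.** Admissibility is a finite list of constraints $|\langle X,E_j\rangle|\le\sigma_j$ with $\|E_j\|_F=1$. The sum in the statement equals $\sum_je^{-\sigma_j^2/2}$.

Let $V$ be the orthogonal complement of $\{E_j:\sigma_j<1\}$, and let $G_V$ be the projection of $G$ on $V$. Since $1\le4e^{-1/2}$,

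$$\operatorname{codim}V\le4\sum_{\sigma_j<1}e^{-\sigma_j^2/2}.$$

Conditioning on $G-G_V$ and applying Anderson's inequality gives $\mathbb P(G_V\in K_0)\ge1/2$. Each $\langle G_V,E_j\rangle$ has variance at most one, and a standard normal variable satisfies $\mathbb P(|g|>\sigma)\le e^{-\sigma^2/2}$. The correlation inequality in (F2) therefore gives

$$\mathbb P(G_V\in K)\ge\frac12\prod_{\sigma_j\ge1}\big(1-e^{-\sigma_j^2/2}\big).$$

Apply (F3) inside $V$, and use $-\log(1-z)\le2z$ for $0\le z\le e^{-1/2}$. Adding the codimension of $V$, we obtain

$$\mathbb E\,\mathrm{dist}(G,K)^2\le2+4\sum_je^{-\sigma_j^2/2}.$$

Let $\Pi_K$ be the projection on $K$. The residual $G-\Pi_KG$ is odd in $G$, so it is centered. Thus

$$\mathfrak S(Z)\le\mathbb E\|G-\Pi_KG-Y\|_F^2=\mathbb E\,\mathrm{dist}(G,K)^2+\|Y\|_F^2.\qquad\blacksquare$$

### B.2 The upper bound

Let $D=\max_lD(A_l)$, $\tau=\sqrt{2D}$ and $K_0=\{X:\Omega^*(X)\le2\tau\}$. Since $k!\ge e(k/e)^k$, there are at most $e^{L-2}$ pairs $(I,J)$. Also $\sqrt k+\sqrt q\le\sqrt{2L}\le\tau$. By (F1) and a union bound, $\mathbb P(G\notin K_0)\le e^{-2}$.

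Let $K$ be as in Lemma 12, and let $X\in K$. A submatrix of $X$ with at most $2k$ rows and $2q$ columns splits into four blocks of size at most $k\times q$. Its operator norm is therefore at most $2\Omega^*(X)\le4\tau$. Lemma 11 gives $|\langle X,B\rangle|\le5\tau\,d(B)$ for every atom $B$.

With $t=5\tau/\delta$, we get $\langle tW+X,B\rangle\le t$, with equality at each $A_l$. By (3), $tW+K\subset N$.

Whenever $D\ge\varphi(\alpha,n)$, we have

$$ne^{-D\alpha^2}\le\frac n{1+n\alpha^2}\le\varphi(\alpha,n).$$

Each bracket in Lemma 12 is thus at most $D$. Since $D\ge2$,

$$\mathfrak S(Z)\le t^2\|W\|_F^2+2+4rD\le\big(50\|W\|_F^2/\delta^2+5r\big)D.$$

### B.3 The lower bound

The vectors $g_l=Gp'_l/\|p'_l\|$ are independent and standard Gaussian, and $g_l$ is independent of $Gs'_l$. If $H=\sum_lh_lb_l^\top$, where $h_l$ depends only on $g_l$, then

$$\mathbb E\langle G,H\rangle=\sum_l\|p'_l\|\,\mathbb E\langle g_l,h_l\rangle,\qquad\text{with }\|p'_l\|\ge\sqrt{1-\omega}.$$

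We apply (5) with two choices of $h_l$.

*Directions inside the support.* Take $h_l=(g_l)_{I_l}-\langle g_l,a_l\rangle a_l$. By (4), $H$ is orthogonal to $N$. The $h_l$ are independent and centered, and $\mathbb E\langle g_l,h_l\rangle=\mathbb E\|h_l\|^2=k-1$. Hence

$$\mathfrak S(Z)\ge(1-\omega)\,r(k-1).\tag{6}$$

*Directions outside the support.* Put $n=m_1-k$, which we may assume positive. Let $\alpha=\max_l\alpha_l$ and $\theta=(1+n\alpha^2)^{-1}$. For a standard normal variable $g$, choose $u\ge0$ with $\mathbb P(|g|>u)=\theta$, and define $M(v)=\mathbb E\big[\,|g|\ \big|\ |g|>v\big]$.

The function $M$ is increasing and equals $-\frac{d}{dv}\log\mathbb P(|g|>v)$. Consequently $\log(1/\theta)\le uM(u)\le M(u)^2$. Since also $M(u)^2\ge2/\pi$,

$$3n\theta M(u)^2\ge n\theta\big(1+\log(1/\theta)\big)\ge\varphi(\alpha,n).\tag{7}$$

The last inequality follows from $\log(1+n\alpha^2)\le n\alpha^2$.

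Let $z_l$ have entries $\operatorname{sign}(g_{l,i})\mathbf 1\{|g_{l,i}|>u\}$ outside $I_l$, and zero on $I_l$. Take $h_l=z_l-\alpha\|z_l\|_1\hat a_l$. By (4), $h_l^\top Yb_l\le0$ for all $Y\in N$. By symmetry, $\mathbb E\langle g_l,h_l\rangle=n\theta M(u)$.

The matrix $\sum_lz_lb_l^\top$ is odd in $G$ and has independent centered terms. The matrix $\sum_l\|z_l\|_1\hat a_lb_l^\top$ is even in $G$ and has orthogonal terms. As $\|z_l\|_1$ is binomial with parameters $n$ and $\theta$,

$$\mathbb E\|H\|_F^2\le rn\theta+\frac{r\alpha^2(n\theta+n^2\theta^2)}{1-\omega}\le\frac{3rn\theta}{1-\omega}.$$

From (5) and (7) we obtain

$$\mathfrak S(Z)\ge(1-\omega)^2\,r\,\varphi(\alpha,m_1-k)/9.\tag{8}$$

Combining (6), (8) and their transposed versions gives

$$(1-\omega)^2r(D_--2)\le20\,\mathfrak S(Z).$$

Since $m_1m_2\ge2$, we have $D_-\ge L\ge2+\log2>8/3$. Hence $D_--2\ge D_-/4$, which proves the lower bound. $\blacksquare$

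## Appendix C. Construction of certificates (proofs of results in Section 3.2)

### C.1 Proof of Theorem 6

Put $\varepsilon=1-\omega$ and $\eta=\varepsilon^2/54$. By Proposition 4, it suffices to find a certificate $W$ with margin $\eta$ and $\|W\|_F^2\le2r$.

Let $U=\bigcup_lI_l\times J_l$. By compatibility, there is a matrix $W^0$ that equals $A_l$ on each $I_l\times J_l$ and vanishes outside $U$. This matrix may have no margin, because shared rows and columns can form other complete $k\times q$ blocks. We therefore shrink its entries on those rows and columns, and compensate on the private ones.

Set $f_i=1-k/|P_l|$ for $i\in P_l$, and $f_i=1$ if row $i$ is not private. Define $f'_j$ in the same way for the columns. Since $|P_l|\ge\varepsilon k$,

$$1-\frac1\varepsilon\le f_i\le0\ \text{ on private rows},\qquad\sum_{i\in I_l}f_i=0,\qquad\sum_{i\in I_l}|f_i|\le2k,$$

and similarly for $f'$. Define

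$$X_{ij}=f_if'_jW^0_{ij},\qquad W=W^0-\eta X .$$

As $\eta|f_if'_j|\le1/54$ and $|U|\le rkq$, we have $\|W\|_F^2\le2r$.

*The perturbation.* For $i\in I_l$,

$$(Xb_l)_i=\frac{f_ia_{l,i}}q\sum_{j\in J_l}f'_j=0.$$

For every $i$, we have $|(Xb_l)_i|\le2/(\varepsilon\sqrt k)$. The same holds for the columns, so $X$ is $(2/\varepsilon)$-admissible at each $A_l$. In particular $\langle W,A_l\rangle=1$.

The entries of $X$ whose row and column are both private form a block diagonal matrix, with blocks $P_l\times Q_l$. Each block has operator norm at most $\sqrt{kq/(|P_l||Q_l|)}\le1/\varepsilon$. All other entries have modulus at most $1/(\varepsilon\sqrt{kq})$. Every submatrix with at most $2k$ rows and $2q$ columns therefore has operator norm at most $3/\varepsilon$. By Lemma 11,

$$|\langle X,B\rangle|\le\frac5\varepsilon\,d(B).\tag{9}$$

Now fix an atom $B$, and let $h$ be the fraction of the cells of $I\times J$ that lie outside $U$.

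*Case 1: $u_l\wedge v_l\le\varepsilon/2$ for some $l$.* By symmetry, assume $v_l\le u_l$. Then $J$ contains at least $\varepsilon q/2$ columns of $Q_l$. Each has $ku_l$ cells in $(I\times J)\setminus U$, so $h\ge\varepsilon u_l/2$.

Let $V=W^0_{I,J}$. The matrix $V-A_l$ is supported on the symmetric difference of $I\times J$ and $I_l\times J_l$, and its entries have modulus at most $1/\sqrt{kq}$. Hence

$$\|V-A_l\|_F^2\le2(u_l+v_l)\le8h/\varepsilon .$$

Since $\|V\|_F^2=1-h$, we also have

$$\|B-V\|_F^2+h=2\big(1-\langle W^0,B\rangle\big).$$

The triangle and Cauchy–Schwarz inequalities give

$$2d(B)\le\|B-A_l\|_F^2\le\Big(1+\frac8\varepsilon\Big)\big(\|B-V\|_F^2+h\big)\le\frac{18}\varepsilon\big(1-\langle W^0,B\rangle\big).$$

Together with (9), this yields

$$1-\langle W,B\rangle\ge\Big(\frac\varepsilon9-\frac{5\eta}\varepsilon\Big)d(B)=\frac\varepsilon{54}\,d(B)\ge\eta\,d(B).$$

*Case 2: $u_l,v_l>\varepsilon/2$ for all $l$.* Every private row in $I$ has more than $\varepsilon q/2$ cells in $(I\times J)\setminus U$. At most a fraction $2h/\varepsilon$ of the rows of $I$ can thus be private, and the same holds for the columns of $J$.

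On a cell of $U$ whose row and column are both shared, $kqW_{ij}^2=(1-\eta)^2$. On any other cell of $U$,

$$0\le1-\eta f_if'_j\le1-\eta+\eta/\varepsilon,$$

so $kqW_{ij}^2\le(1-\eta)^2+3\eta/\varepsilon$. Since $12\eta/\varepsilon^2=2/9\le(1-\eta)^2$,

$$\|W_{I,J}\|_F^2\le(1-h)(1-\eta)^2+\frac{3\eta}\varepsilon\cdot\frac{4h}\varepsilon\le(1-\eta)^2 .$$

Therefore $\langle W,B\rangle\le1-\eta\le1-\eta\,d(B)$. $\blacksquare$

### C.2 Proof of Theorem 7

Here we remove entirely the entries whose row and column are both shared. Let $W=\sum_lW_l$, where

$$W_l=A_l-(a_l-\hat a_l)(b_l-\hat b_l)^\top=s_l\hat b_l^\top+\hat a_ls_l'^\top+\lambda_lp_lp_l'^\top$$

and $\lambda_l=1-(\|p_l\|^{-2}-1)(\|p'_l\|^{-2}-1)$. Since $\gamma\le1\le\mu$, we have $\omega\le1/600$, so $\lambda_l\in[0,1]$.

The vector $a_l-\hat a_l$ is orthogonal to $a_l$ and has squared norm at most $\omega/(1-\omega)$. The same holds for $b_l-\hat b_l$. The $W_l$ have disjoint supports, so $\|W\|_F^2\le2r$.

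For any index $j$, write $W=A_j+R+X$, with

$$R=\sum_{l\ne j}\lambda_lp_lp_l'^\top,\qquad X=-(a_j-\hat a_j)(b_j-\hat b_j)^\top+\sum_{l\ne j}\big(s_l\hat b_l^\top+\hat a_ls_l'^\top\big).$$

The matrix $R$ vanishes on the rows $I_j$ and on the columns $J_j$. The vector $Xb_j=\sum_{l\ne j}\langle s'_l,s'_j\rangle\hat a_l$ vanishes on $I_j$, and its entries have modulus at most $\omega\sqrt{\mu/k}/(1-\omega)$. With the transposed statement, this shows that $X$ is $\tau$-admissible at $A_j$ for

$$\tau=\frac{\omega\sqrt{\mu/\gamma}}{1-\omega}.$$

In particular $\langle W,A_j\rangle=1$.

Each column of $\sum_{l\neq j}s_l\hat b_l^\top$ has norm at most $\sqrt{\omega\mu/q}/(1-\omega)$. Each row of $\sum_{l\ne j}\hat a_ls_l'^\top$ has norm at most $\sqrt{\omega\mu/k}/(1-\omega)$. By the hypothesis on $\omega$,

$$\tau+\|X_{I\cup I_j,J\cup J_j}\|_{\rm op}\le\frac{\omega\sqrt{\mu/\gamma}+\omega+2\sqrt{2\omega\mu}}{1-\omega}\le\frac{600}{599}\Big(\frac1{300}+\frac2{\sqrt{300}}\Big)\gamma\le\frac\gamma8 .$$

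Given an atom $B=xy^\top$, at most one index $l$ satisfies $|I\cap P_l|>k/2$. Choose $j$ to be that index, or any index if there is none. For $l\ne j$, the vector $(p_l)_I$ omits at least $k/2$ of the entries of $a_l$ on $I_l$, so $\|(p_l)_I\|^2\le1-\gamma/2$. As $R$ is block diagonal, $\|R_{I,J}\|_{\rm op}\le1-\gamma/4$.

Let $\rho=|\langle x,a_j\rangle|$ and $\rho'=|\langle y,b_j\rangle|$. The parts of $x$ and $y$ outside $I_j$ and $J_j$ have norms at most $\sqrt{1-\rho^2}$ and $\sqrt{1-\rho'^2}$. Hence $|\langle R,B\rangle|\le(1-\gamma/4)(1-\rho\rho')$. Applying Lemma 11 to $X$,

$$\langle W,B\rangle\le\rho\rho'+\Big(1-\frac\gamma4+\frac\gamma8\Big)(1-\rho\rho')\le1-\frac\gamma8\,d(B).$$

So $W$ has margin $\gamma/8$, and the theorem follows from Proposition 4 and (2). $\blacksquare$

## Appendix D. Lower bounds for large overlap (proofs of results in Section 3.3)

### D.1 Proof of Theorem 8

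Put $\varepsilon=1/n$, $\nu=n-1$ and $p=(1-\varepsilon)k$. Choose pairwise disjoint index sets $R_1,\dots,R_n$ of size $p$, and $P_{uv}$ of size $\varepsilon k$ for $1\le u,v\le n$. They use $(2n-1)k$ indices in total. Let $A_{uv}$ be the nonnegative flat atom supported on

$$(R_u\cup P_{uv})\times(R_v\cup P_{uv}).$$

The overlap is $1-\varepsilon$, so (3) and (4) hold by Appendix C.1. These rectangles are pairwise disjoint, so $\bar A=n^{-2}\sum_{u,v}A_{uv}$ has Frobenius norm $1/n$.

The set $R=\bigcup_uR_u$ has size $np=\nu k$. Let $\bar y=(\nu\sqrt k)^{-1}\mathbf 1_R$.

*Elements of $N$ are nearly extremal on $R\times R$.* Let $Y\in N$ and $t=\Omega^*(Y)$. By (4), each row of $Y$ indexed by $R_u$ sums to $t$ over the columns $R_v\cup P_{uv}$. Let $T_u=\bigcup_vP_{uv}$, a set of size $k$. Summing over these rows and over $v$,

$$\mathbf 1_{R_u}^\top Y\mathbf 1_R=npt-\mathbf 1_{R_u}^\top Y\mathbf 1_{T_u}\ge npt-t\sqrt{pk}.$$

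Now sum over $u$, and use $(1-\varepsilon)^{-1/2}\le1+\varepsilon$:

$$\bar y^\top Y\bar y\ge t\,\frac{1-\varepsilon(1-\varepsilon)^{-1/2}}{1-\varepsilon}\ge t(1-2\varepsilon^2).\tag{10}$$

*A test direction.* Partition $R$ into $k$ groups of size $\nu$. Let $y$ be the random vector that puts the value $k^{-1/2}$ on one uniformly chosen index of each group. These choices are independent of each other and of $G$. Then $\mathbb Ey=\bar y$, and $\zeta=y-\bar y$ satisfies

$$\zeta\perp\bar y,\qquad\|\zeta\|^2=1-\frac1\nu,\qquad\mathbb E\,\zeta\zeta^\top=\frac{\Pi}{k\nu},$$

where $\Pi$ is an orthogonal projector of rank $k(\nu-1)$.

Let $x$ put the value $k^{-1/2}$ on the index that maximizes $(G\zeta)_i$ in each group. Writing $\mathbb E_y$ for the expectation with $G$ fixed, define

$$H_0=\mathbb E_y[xy^\top]-\bar y\bar y^\top=\mathbb E_y[x\zeta^\top]+(\mathbb E_yx-\bar y)\bar y^\top,\qquad H=H_0-2\varepsilon^2\bar A .$$

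Each $xy^\top$ is an atom. By (3) and (10), every $Y\in N$ therefore satisfies

$$\langle Y,H\rangle\le t-t(1-2\varepsilon^2)-2\varepsilon^2t=0.$$

Given $y$, the vector $G\bar y$ is centered and independent of $G\zeta$. Thus, for independent standard normal variables $g_i$,

$$\mathbb E\langle G,H\rangle=\mathbb E[x^\top G\zeta]=\sqrt{k(1-1/\nu)}\ \mathbb E\max_{i\le\nu}g_i\ge c\sqrt{k\log n}.\tag{11}$$

*The size of $H$.* For any matrix $E$ with $\|E\|_F=1$,

$$\mathbb E_y[x^\top E\zeta]\le\big(\mathbb E_y\|E\zeta\|^2\big)^{1/2}\le(k\nu)^{-1/2}.$$

Hence $\|\mathbb E_y[x\zeta^\top]\|_F^2\le1/(k\nu)$.

Let $\zeta'$ be an independent copy of $\zeta$, and let $\rho=\langle\zeta,\zeta'\rangle/\|\zeta\|^2$. Then $|\rho|\le1$, $\mathbb E\rho=0$ and $\mathbb E\rho^2=1/(k(\nu-1))$. The vector $x-\bar y$ is a fixed centered function of the standard Gaussian vector $G\zeta/\|\zeta\|$, and has norm at most one. By (F5),

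$$\mathbb E\|\mathbb E_yx-\bar y\|^2=\sum_{j\ge1}w_j\,\mathbb E\rho^j\le\frac1{k(\nu-1)} .$$

The two terms in the second expression for $H_0$ are orthogonal, and $\|\bar y\|^2=1/\nu$. Since $k\ge n^5$,

$$\mathbb E\|H_0\|_F^2\le\frac1{k\nu}+\frac1{k\nu(\nu-1)}=\frac1{k(n-2)}\le\frac2{n^6}.$$

It follows that $(\mathbb E\|H\|_F^2)^{1/2}\le4n^{-3}$. By (5) and (11), $\mathfrak S(Z)\ge c\,n^6k\log n$. This proves the theorem, because $rL=2n^2k\log(2en)$. $\blacksquare$

### D.2 Proof of Proposition 9

The four quadrants of the block give the stated decomposition. By symmetry, $Z$ is also a positive multiple of the sum of all nonnegative flat atoms $B$ supported in the block.

The matrix $W=Z/\sqrt{kq}$ satisfies $\Omega^*(W)\le1$, and $\langle W,B\rangle=1$ for each of these atoms. By (3), applied to this larger family, every $Y\in N$ satisfies $\langle Y-\Omega^*(Y)W,B\rangle=0$ for all of them.

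The indicators of the $k$-subsets of a set of size $2k$ span $\mathbb R^{2k}$, and likewise for $q$. These atoms therefore span all matrices supported in the block, so $Y$ is constant on the block. Thus $N$ lies in a subspace of codimension $4kq-1$, and $\mathfrak S(Z)\ge4kq-1$. $\blacksquare$

## Appendix E. The leading constant (proof of Theorem 10)

In this regime $k+q=o(L)$, so we must show that $\mathfrak S(Z)=(2+o(1))rL$. Put $\tau=\sqrt{2L}$, a level familiar from submatrix detection (Butucea and Ingster, 2013). The matrix $W=\sum_lA_l$ has operator norm one and satisfies $\langle W,A_l\rangle=1$, so (3) holds.

### E.1 The upper bound

Let $I_*=\bigcup_lI_l$ and $J_*=\bigcup_lJ_l$. Let $\|X\|_{(2)}$ be the maximum of $\langle X,E\rangle$ over matrices $E$ of rank at most two with $\|E\|_F\le1$. This norm is 1-Lipschitz, and lies between $\|X\|_{\rm op}$ and $\sqrt2\|X\|_{\rm op}$. For $w\in[0,1]$, set

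$$\Phi_w(X)=\max\big\{\|X_{I_*\cup I',\,J_*\cup J'}\|_{(2)}:\ |I'|\le wk,\ |J'|\le wq\big\}.$$

Let $\kappa=(2\sqrt{r+1}+3)\sqrt{k+q}$, so that $\kappa=o(\tau)$. Define the closed symmetric convex set

$$K_0=\{X:\ \Phi_w(X)\le\tau\sqrt w+\kappa\ \text{ for all }w\in[0,1]\}.$$

*The measure of $K_0$.* It suffices to check the at most $k+q$ values of $w$ of the form $i/k$ or $j/q$. A set of size $m$ has at most $(em/z)^z$ subsets of size at most $z$, for $0<z\le m$. The maximum defining $\Phi_w$ therefore involves at most $e^{wL+k+q}$ pairs.

For $X=G$, each term has mean at most $2\sqrt{(r+1)(k+q)}$. By (F1), it exceeds $\tau\sqrt w+\kappa$ with probability at most $e^{-wL-9(k+q)/2}$. Hence

$$\mathbb P(G\notin K_0)\le(k+q)e^{-7(k+q)/2}\le1/2.$$

*Inclusion in the normal cone.* Let $K$ be as in Lemma 12. Fix $\varepsilon\in(0,1]$ and put $t=(1+\varepsilon)\tau$. We show that $tW+K\subset N$ once $\kappa/\tau$ is small enough in terms of $\varepsilon$. Since $\langle tW+X,A_l\rangle=t$ for $X\in K$, it suffices to prove that $\langle tW+X,B\rangle\le t$ for every atom $B$.

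Let $w=\min_l(u_l\vee v_l)$, and assume that the minimum is attained at $l=1$. Then $|I\setminus I_*|\le wk$ and $|J\setminus J_*|\le wq$.

Suppose first that $w\le\varepsilon^2/16$. The matrix $X'=X+t\sum_{l\ge2}A_l$ is $\tau$-admissible at $A_1$. The restriction of $\sum_{l\ge2}A_l$ to $(I\cup I_1)\times(J\cup J_1)$ has at most $wk$ nonzero rows and $wq$ nonzero columns, so its operator norm is at most $w$. For small $\kappa/\tau$,

$$\|X'_{I\cup I_1,J\cup J_1}\|_{\rm op}\le\tau\sqrt w+\kappa+tw\le\tfrac38\varepsilon\tau+\kappa\le\varepsilon\tau .$$

Lemma 11 then gives $\langle tA_1+X',B\rangle\le t$, as required.

Suppose next that $w>\varepsilon^2/16$. Write $B=B'+B''$ with $B'=B_{I_*,J_*}$. Both parts are supported in $I\times J$. Their ranks are at most one and two, and $\|B'\|_F^2+\|B''\|_F^2=1$. Moreover $\langle W,B''\rangle=0$, and

$$\|W_{I,J}\|_{\rm op}=\max_l\sqrt{(1-u_l)(1-v_l)}\le\sqrt{1-w}.$$

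Using the bounds on $\Phi_0(X)$ and $\Phi_w(X)$,

$$\langle tW+X,B\rangle\le\big(t\sqrt{1-w}+\kappa\big)\|B'\|_F+\big(\tau\sqrt w+\kappa\big)\|B''\|_F\le\sqrt{t^2-w(t^2-\tau^2)}+2\kappa .$$

This is at most $t$ for small $\kappa/\tau$, because $w(t^2-\tau^2)\ge\varepsilon^3\tau^2/8$.

Finally, $m_1e^{-L/k}\le k$ and $m_2e^{-L/q}\le q$. Lemma 12 gives

$$\mathfrak S(Z)\le2(1+\varepsilon)^2rL+2+8r(k+q).$$

Since $\varepsilon$ is arbitrary, $\limsup\mathfrak S(Z)/L\le2r$.

### E.2 The lower bound

Fix an integer $n$. Choose $n$ submatrices of size $\lfloor m_1/n\rfloor\times\lfloor m_2/n\rfloor$, with pairwise disjoint rows and pairwise disjoint columns. Let $B_j$ maximize $\langle G,B\rangle$ among the nonnegative flat atoms $B=xy^\top$ supported in the $j$th submatrix, where $x,y\ge0$.

Write $L_1=k\log(em_1/k)$, $L_2=L-L_1$ and $\lambda=L_1/L$. For nonnegative unit vectors,

$$\langle x,x'\rangle\langle y,y'\rangle\le\lambda\langle x,x'\rangle+(1-\lambda)\langle y,y'\rangle .$$

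By (F4), with independent standard Gaussian vectors $g$ and $g'$,

$$\mathbb E\langle G,B_j\rangle\ge\sqrt\lambda\ \mathbb E\max_x\langle g,x\rangle+\sqrt{1-\lambda}\ \mathbb E\max_y\langle g',y\rangle .$$

Form $k$ disjoint groups of $\lfloor m_1/(nk)\rfloor$ available rows, and select the largest coordinate of $g$ in each. The expected maximum of $\nu$ independent standard normal variables is $(1+o(1))\sqrt{2\log\nu}$. Hence $\mathbb E\max_x\langle g,x\rangle\ge(1-o(1))\sqrt{2L_1}$. The same argument applies to $y$, and so

$$\mathbb E\langle G,B_j\rangle\ge(1-o(1))\sqrt{2L}.$$

Take

$$H=\frac1n\sum_{j=1}^nB_j-\frac1r\sum_{l=1}^rA_l.$$

By (3), $\langle Y,H\rangle\le0$ for all $Y\in N$. Also $\|H\|_F\le n^{-1/2}+r^{-1/2}$. Inequality (5) gives

$$\liminf\frac{\mathfrak S(Z)}L\ge\frac2{(n^{-1/2}+r^{-1/2})^2}.$$

Letting $n\to\infty$ yields $\liminf\mathfrak S(Z)/L\ge2r$. $\blacksquare$
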